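\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Practical Fixed-Time Tracking for Double-Integrator Multi-Agent Systems with Time-Based Generators: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the fixed-time tracking theorems of Chen, Zhao, Wen, Shi and Yu for disturbed double-integrator agents, with their observers and controllers unchanged. As in their analysis, convergence is practical: the deadline is independent of the initial errors, and on each bounded set of initial errors the residual tends to zero with the generator parameter. Firstly, a scalar lemma shows that each stage of the design ends exactly before the next generator is halfway through its rise. Secondly, one weighted maximum norm treats consensus tracking on all undirected and directed graphs rooted at the leader. The linear observer gains need only be positive, provided the signum terms dominate the bounded inputs. This covers the original gain conditions when the disturbance constant for directed graphs is a worst-case bound; otherwise the directed statement can fail. Finally, the original gain condition for average tracking is shown to be insufficient on some connected undirected graphs, and the same argument proves the result above a sharp cut threshold.
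\end{abstract}

\begin{IEEEkeywords}
Practical fixed-time convergence, time-based generator, sliding mode control, distributed observer, consensus tracking, distributed average tracking.
\end{IEEEkeywords}

\section{Introduction}
Cooperative tracking asks a network of agents to follow a trajectory that most of them cannot see. The trajectory is that of a leader in consensus tracking, and the mean of several reference signals in average tracking. A common solution lets each agent estimate the target from its neighbors and then steer toward the estimate. Signum estimators that converge in finite time were developed for the first problem in \cite{CRM} and for the second in \cite{CCR}. Their settling times grow with the initial errors, a dependence that fixed-time designs \cite{Pol} aim to remove.

One way to impose a deadline is a time-based generator, which produces a gain with a large integral over a chosen window. Ning, Han and Zuo \cite{Ning} used it to obtain practical fixed-time consensus of single integrators. Chen, Zhao, Wen, Shi and Yu \cite{Chen} treated disturbed double integrators with four consecutive generators, two for an observer and two for a sliding mode controller. Their main results, Theorems 5 and 6 of \cite{Chen}, concern consensus tracking and average tracking.

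The proof in \cite{Chen} is the only one we know for these protocols. It uses seven Lyapunov functions, a finite-time stability lemma and three matrix lemmas, with a separate long calculation for directed graphs. It also takes the estimates to be exact when the controller starts, although they have only been shown to be small. Later Lyapunov analyses such as \cite{CDL,Ald} concern different observers, with fractional powers in place of generators.

This paper gives a shorter argument that uses no result of \cite{Chen}. Firstly, we let each stage overrun its window. The generator makes the error small, and the signum term removes what is left before the next generator is halfway through its rise. The second half of that rise still contracts as strongly as we wish. Thus residuals are never carried through a large gain, and any positive decay rate suffices. Secondly, the two leader observers are treated together by looking at the agent with the largest weighted error. This replaces the matrix calculations, and the eigenvalue conditions on the gains disappear. Thirdly, the average observer obeys the same scalar inequality, so it needs no separate convergence proof.

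The two norm estimates rest on known ideas. Weighted maximum norms are standard Lyapunov functions for positive systems \cite{Ran}. The cut constant for the average observer is the reciprocal of the minimum density of Coraggio, DeLellis and di Bernardo \cite{CDB}, who used it to bound the gain of a signum coupling. Both estimates are proved below. The contribution is their combination with the halfway argument.

Three qualifications are needed, and each is justified by an example. The generator parameter must depend on a bound for the initial errors, as it does in the estimates of \cite{Chen}. The disturbance constant in the directed gain condition of \cite{Chen} must be a worst-case bound. The average tracking theorem is false as printed, and we prove it with the sharp gain threshold and a corrected initialization.

Section \ref{s2} fixes the setting, Section \ref{s3} contains the proofs, Section \ref{s4} gives the examples, and Section \ref{s5} concludes.

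\section{Mathematical Preliminaries}\label{s2}
\subsection{Notations}
We write $\one$ for the all-ones vector and $\|\cdot\|_q$ for the $q$-norm. For a symmetric matrix, $\lambda_1\le\lambda_2\le\cdots$ are its eigenvalues. The function $\sgn$ acts componentwise, and $\sgn(0)$ may take any value in $[-1,1]$. Inputs are measurable. A solution is locally absolutely continuous and satisfies the equations almost everywhere (a.e.). This includes Filippov solutions, which exist for all $t\ge0$ because the right-hand sides grow at most linearly in the state \cite{Fil}. Our statements hold for every solution.

Below, $\delta>0$ is the generator parameter and $R\ge1$ bounds the initial errors. The letter $C$ denotes positive constants that depend only on the graph, gains, input bounds and generators, and not on $\delta$ or $R$. ``For small $\delta$'' means for all $\delta$ below a positive threshold depending on the same data and on $R$.

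\subsection{Graph Theory}
The agents are $1,\dots,n$, and the leader, if present, is $0$. Put $a_{ij}=1$ if $i$ receives information from $j\ne i$, and $a_{ij}=0$ otherwise. With a leader, define the $n\times n$ matrix $H$ by
\[
(He)_i=\sum_{j=0}^n a_{ij}(e_i-e_j),\qquad e_0=0.
\]
For an undirected graph without a leader, $D$ is an oriented incidence matrix and $L=DD^T$ is the Laplacian. The set of edges with exactly one end in a vertex set $S$ is $\partial S$.

\subsection{Time-Based Generator}
Choose positive durations $t_{b1},t_{b2},t_{a1},t_{a2}$ and a switching time $T_c\ge T_b=t_{b1}+t_{b2}$. The four windows are
\[
[0,T_1],\quad[T_1,T_2],\quad[T_c,T_3],\quad[T_3,T_4],
\]
where $T_1=t_{b1}$, $T_2=T_b$, $T_3=T_c+t_{a1}$ and $T_4=T_3+t_{a2}$. The deadline is $T=T_4$.

The $m$th generator $\xi_m$ is a nondecreasing $C^1$ function, equal to $0$ before the $m$th window and to $1$ after it. Since the controller differentiates its gain, $\dot\xi_3$ and $\dot\xi_4$ are taken to be absolutely continuous. For a fixed $k>0$, put
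\[
\eta_m=\frac{k\dot\xi_m}{1-\xi_m+\delta},\quad h_2=\eta_1+\eta_2,\quad h_1=\eta_3+\eta_4 .
\]
Fix a \emph{halfway time} $\tau_m$ with $\xi_m(\tau_m)=\frac12$. These times do not depend on $\delta$, and $\tau_m<T_m<\tau_{m+1}$. The second half of each rise gives a strong contraction:
\begin{equation}\label{late}
\exp\Big(-\int_{\tau_m}^{T_m}\eta_m\,dt\Big)=\Big(\frac{\delta}{\frac12+\delta}\Big)^k\le(2\delta)^k .
\end{equation}
Up to $\tau_3$, the controller gain has bounds free of $\delta$:
\begin{equation}\label{early}
0\le h_1\le2k\dot\xi_3,\quad|\dot h_1|\le2k|\ddot\xi_3|+4k\dot\xi_3^2\quad\text{on }[0,\tau_3].
\end{equation}

\subsection{Problem Description}
The agents obey
\[
\dot x_i=v_i,\quad\dot v_i=u_i+d_i,\quad|d_i|\le d_{max}.
\]
Each carries observer states $\alpha_i,\beta_i$, whose errors $\tilde\alpha_i,\tilde\beta_i$ are defined in Section \ref{s3}.

\subsubsection{Consensus Tracking}
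The leader obeys $\dot x_0=v_0$, $\dot v_0=u_0$, with $|u_0|\le u_{max}$. The tracking error is $y_i=x_i-x_0$.

\subsubsection{Average Tracking}
Agent $i$ knows a signal with $\dot r_i=f_i$, $\dot f_i=a_i^r$ and $|a_i^r|\le a_{max}$. The means over $i$ are $\bar r,\bar f,\bar a$, and the tracking error is $y_i=x_i-\bar r$.

\begin{definition}\label{def}
Practical fixed-time tracking with deadline $T$ holds if, for all $i$:
\begin{enumerate}
\item for every $\delta>0$ and every initial state, $|y_i|+|\dot y_i|\to0$ as $t\to\infty$;
\item for every $c>0$ and $R\ge1$, all sufficiently small $\delta$ give $|y_i(T)|+|\dot y_i(T)|\le c$ whenever the initial errors $y_j,\dot y_j,\tilde\alpha_j,\tilde\beta_j$ are all at most $R$ in absolute value.
\end{enumerate}
\end{definition}
These are Definitions 1 and 2 of \cite{Chen} with the choice of $\delta$ made explicit. The residuals there are likewise a power of $\delta/(1+\delta)$ times an initial value. Example 1 shows that $R$ cannot be omitted.

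\section{Main Results}\label{s3}
\subsection{Fixed-Time Sliding Mode Control}
\begin{lemma}\label{scalar}
Let $m\in\{1,2,3\}$ and $\kappa,\mu>0$. Suppose that $W\ge0$ is locally absolutely continuous on $[t_0,\infty)$ and
\[
\dot W\le-\kappa\eta_mW-\mu\quad\text{a.e. where }W>0 .
\]
Then $W$ is nonincreasing and vanishes after a finite time. If $t_0\le\tau_m$, then $W(T_m)\le(2\delta)^{\kappa k}W(t_0)$. If also $W(t_0)\le CR$, then $W=0$ on $[\tau_{m+1},\infty)$ for small $\delta$.
\end{lemma}
\begin{proof}
A zero of $W$ is a minimum, so $\dot W=0$ at almost every zero. Hence $\dot W\le-\kappa\eta_mW$ a.e. This gives monotonicity and, by (\ref{late}), the bound at $T_m$. While positive, $W$ falls at rate at least $\mu$, so for any $t\ge t_0$ it is zero from $t+W(t)/\mu$ on. For the last claim, take $t=T_m$ and $(2\delta)^{\kappa k}CR\le\mu(\tau_{m+1}-T_m)$.
\end{proof}

The feedback of \cite{Chen} is $U=0$ for $t<T_c$ and, for $t\ge T_c$,
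\begin{align*}
U(t,z_1,z_2)={}&-\tfrac12\dot h_1z_1-(\tfrac12h_1+1)z_2\\
&-\tfrac12h_1\sigma-\rho\sgn(\sigma),
\end{align*}
where $\sigma=(\frac12h_1+1)z_1+z_2$. We allow its arguments to carry temporary errors, so that it can be fed by an observer.

\begin{theorem}\label{smc}
Let $\ddot y=U(t,y+\varepsilon_1,\dot y+\varepsilon_2)+\varrho$, where $|\varrho|\le\rho-1$ and $\varepsilon_1,\varepsilon_2$ are continuous and vanish after a finite time. Put $s=(\frac12h_1+1)y+\dot y$.

(i) For every $\delta>0$, $|y|+|\dot y|\to0$ as $t\to\infty$.

(ii) Suppose that $|y(0)|$, $|\dot y(0)|$, $\sup|\varepsilon_1|$ and $\sup|\varepsilon_2|$ are at most $R$, and that $\varepsilon_1=\varepsilon_2=0$ on $[\tau_3,\infty)$. Then, for small $\delta$, $|s(T_3)|\le CR\delta^{k/2}$, $s=0$ on $[\tau_4,\infty)$, and
\begin{equation}\label{bound}
|y(t)|+|\dot y(t)|\le CR\,\delta^{k/2}e^{-(t-T)},\qquad t\ge T .
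\end{equation}
\end{theorem}
\begin{proof}
Once $t\ge T_c$ and $\varepsilon_1,\varepsilon_2$ have vanished, substitution gives
\begin{align}
\dot s&=-\tfrac12h_1s-\rho\sgn(s)+\varrho,\nonumber\\
\dot y&=-(\tfrac12h_1+1)y+s.\label{ydot}
\end{align}
From then on, Lemma \ref{scalar} applies to $W=|s|$ with $m=3$, $\kappa=\frac12$ and $\mu=1$. So eventually $s=0$ and $\dot y=-y$, which proves (i).

For (ii), (\ref{early}) gives $|U(t,z_1,z_2)|\le M(t)(|z_1|+|z_2|)+\rho$ on $[0,\tau_3]$, with $M$ integrable and independent of $\delta$. By Gr\"onwall's inequality, $|y|+|\dot y|+|s|\le CR$ at $\tau_3$. Lemma \ref{scalar} with $t_0=\tau_3$ gives both claims about $s$, and also $|s|\le CR$ after $\tau_3$. By (\ref{ydot}), $\frac{d}{dt}|y|\le|s|$, so $|y(\tau_4)|\le CR$. After $\tau_4$, equation (\ref{ydot}) is homogeneous, and (\ref{late}) yields $|y(T)|\le CR(2\delta)^{k/2}$. Finally, $\dot y=-y$ for $t\ge T$.
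\end{proof}

This proof does not use the first two windows. Taking $\varepsilon_1=\varepsilon_2=0$ and $T_c=0$ recovers Theorem 1 of \cite{Chen}, in the practical sense of its proof.

\subsection{Consensus Tracking Observer Under Undirected or Directed Communication}
\begin{assumption}\label{root}
Every follower is reached by a directed path from the leader.
\end{assumption}
This contains both the undirected and the directed graph assumptions for leader tracking in \cite{Chen}.

\begin{lemma}\label{maxnorm}
Under Assumption \ref{root}, there are a norm on $\mathbb R^n$ and a constant $\lambda>0$ with the following property. If
\[
\dot e=-g(t)He-c(t)\sgn(He)+\phi(t),\qquad g,c\ge0,
\]
and $W$ is the norm of $e$, then $\|e\|_\infty\le W\le K\|e\|_\infty$ and, a.e. where $W>0$,
\begin{equation}\label{key}
\dot W\le-\lambda gW-\omega\Big(\frac c\gamma-\|\phi\|_\infty\Big)\quad\text{with }\omega(t)\in[1,K].
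\end{equation}
Here $K=2$ and $\gamma=1$.
\end{lemma}
\begin{proof}
Let $\ell_i\le n$ be the distance from the leader to $i$, and put $w_i=1-(n+1)^{-\ell_i}$. Then $w_0=0$, and $\frac12\le w_i<1$ for followers. Follower $i$ has at most $n$ in-neighbors, one of them at distance $\ell_i-1$. With $\lambda=(n+1)^{-n}$, therefore,
\[
(Hw)_i\ge(n+1)^{1-\ell_i}-n(n+1)^{-\ell_i}\ge\lambda w_i .
\]

Let $W=\max_{i\ge1}|e_i|/w_i$, which is locally absolutely continuous. Take a time at which $W>0$, both $W$ and $e$ are differentiable, and the equation holds. Choose $i$ attaining the maximum; by symmetry assume $e_i>0$. The nonnegative function $W-e_i/w_i$ vanishes at this time, so $\dot W=\dot e_i/w_i$. Moreover $e_j\le Ww_j$ for all $j$, with equality for $j=i$. Hence
\[
(He)_i\ge W(Hw)_i\ge\lambda w_iW>0 .
\]
The $i$th signum thus equals $1$, and (\ref{key}) follows with $\omega=1/w_i$.
\end{proof}

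The two leader observers of \cite{Chen} have the common form
\begin{equation}\label{obs}
\begin{aligned}
\dot\alpha_i&=\beta_i-b_1G_1\zeta_i-b_2G_2\sgn(\zeta_i),\\
\dot\beta_i&=u_i-c_1G_1\chi_i-c_2G_2\sgn(\chi_i),
\end{aligned}
\end{equation}
where $\alpha_0=\beta_0=0$ and
\begin{align*}
\zeta_i&=\textstyle\sum_{j=0}^na_{ij}(\alpha_i-\alpha_j-x_i+x_j),\\
\chi_i&=\textstyle\sum_{j=0}^na_{ij}(\beta_i-\beta_j-v_i+v_j).
\end{align*}
The version for undirected graphs has $G_1=h_2$ and $G_2=1$; for it, set $\nu=1$. The version for directed graphs has $G_1=2(h_2+2)$ and $G_2=h_2+2$; for it, set $\nu=2$. In both cases $G_1\ge h_2$ and $G_2\ge\nu$.

The errors $\tilde\alpha_i=\alpha_i-y_i$ and $\tilde\beta_i=\beta_i-\dot y_i$ satisfy, whatever the control,
\begin{align*}
\dot{\tilde\alpha}&=-b_1G_1H\tilde\alpha-b_2G_2\sgn(H\tilde\alpha)+\tilde\beta,\\
\dot{\tilde\beta}&=-c_1G_1H\tilde\beta-c_2G_2\sgn(H\tilde\beta)+u_0\one-d .
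\end{align*}

\begin{theorem}\label{leader}
Under Assumption \ref{root}, take either version of (\ref{obs}) with
\begin{equation}\label{gain1}
b_1,b_2,c_1>0,\qquad\nu c_2>u_{max}+d_{max}.
\end{equation}

(i) For every $\delta>0$, $\tilde\alpha$ and $\tilde\beta$ vanish after a finite time.

(ii) If their initial entries are at most $R$ in absolute value, then, for small $\delta$, they are bounded by $CR$ on $[0,\infty)$ and by $CR\delta^{\lambda b_1k}$ on $[T_b,\infty)$, and they vanish on $[\tau_3,\infty)$.
\end{theorem}
\begin{proof}
Let $W_\alpha,W_\beta$ be the norms of $\tilde\alpha,\tilde\beta$. By (\ref{key}), Lemma \ref{scalar} applies to $W_\beta$ with $m=1$, $t_0=0$, $\kappa=\lambda c_1$ and $\mu=\nu c_2/\gamma-(u_{max}+d_{max})$. So $W_\beta$ is nonincreasing and vanishes from some time $t_1$ on. After $t_1$, the equation for $\tilde\alpha$ is unforced. Lemma \ref{scalar} then applies to $W_\alpha$ with $m=2$, $t_0=t_1$, $\kappa=\lambda b_1$ and $\mu=\nu b_2/\gamma$. This proves (i).

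In (ii), $W_\beta\le KR$, and for small $\delta$ we may take $t_1=\tau_2$. Before that time, (\ref{key}) gives $\dot W_\alpha\le KW_\beta\le K^2R$, so $W_\alpha\le CR$ on $[0,\tau_2]$. The same application of Lemma \ref{scalar} to $W_\alpha$ now gives all the claims.
\end{proof}

\subsection{Average Tracking Observer}
\begin{assumption}\label{conn}
The graph on the $n\ge2$ agents is undirected and connected.
\end{assumption}
In place of $\gamma=1$, we now use the cut constant
\begin{equation}\label{gamma}
\gamma=\max_{0<|S|<n}\frac{2|S|(n-|S|)}{n\,|\partial S|}\le\frac n2 .
\end{equation}

\begin{lemma}\label{cut}
Under Assumption \ref{conn}, suppose that $\one^Te\equiv0$ and
\[
\dot e=-g(t)Le-c(t)D\sgn(D^Te)+\phi(t)+\psi(t)\one,
\]
where $g,c\ge0$ and $\psi$ is scalar. Then $W=\|e\|_2$ satisfies the conclusions of Lemma \ref{maxnorm} with $\lambda=\lambda_2(L)>0$, $K=\sqrt n$ and $\gamma$ as in (\ref{gamma}).
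\end{lemma}
\begin{proof}
Let $S_\theta=\{i:e_i>\theta\}$, and let $z_\theta$ be its indicator vector minus the mean of that vector. Since $e$ has mean zero, $e=\int_{\mathbb R}z_\theta\,d\theta$. Also $\|z_\theta\|_1=2|S_\theta|(n-|S_\theta|)/n\le\gamma|\partial S_\theta|$. An edge $\{i,j\}$ lies in $\partial S_\theta$ for an interval of $\theta$ of length $|e_i-e_j|$. Integrating gives $\|e\|_1\le\gamma\|D^Te\|_1$, and so
\begin{align*}
W\dot W&=-g\,e^TLe-c\|D^Te\|_1+e^T\phi\\
&\le-\lambda_2(L)gW^2-(c/\gamma-\|\phi\|_\infty)\|e\|_1 .
\end{align*}
Divide by $W$ and put $\omega=\|e\|_1/\|e\|_2$.
\end{proof}

The average observer of \cite{Chen} is
\begin{equation}\label{avg}
\begin{aligned}
\dot\alpha&=\beta-b_1h_2L\alpha-b_2D\sgn(D^T\alpha),\\
\dot\beta&=a^r-c_1h_2L\beta-c_2D\sgn(D^T\beta).
\end{aligned}
\end{equation}
Its errors are $\tilde\alpha=\alpha-\bar r\one$ and $\tilde\beta=\beta-\bar f\one$. We initialize it so that
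\begin{equation}\label{init}
\one^T\alpha(0)=\one^Tr(0),\qquad\one^T\beta(0)=\one^Tf(0).
\end{equation}
In \cite{Chen}, $x,v$ are printed in place of $r,f$. Since $\one^T\tilde\beta$ is constant and is the derivative of $\one^T\tilde\alpha$, the errors can tend to zero only if (\ref{init}) holds.

\begin{theorem}\label{average}
Under Assumption \ref{conn} and (\ref{init}), both conclusions of Theorem \ref{leader} hold for (\ref{avg}), with $\lambda=\lambda_2(L)$, provided
\begin{equation}\label{gain2}
b_1,b_2,c_1>0,\qquad c_2>\gamma a_{max}.
\end{equation}
\end{theorem}
\begin{proof}
Both errors have zero sum at all times. Lemma \ref{cut} applies to $\tilde\beta$ with $\phi=a^r$, $\psi=-\bar a$, and to $\tilde\alpha$ with $\phi=\tilde\beta$, $\psi=0$. The proof of Theorem \ref{leader} uses only (\ref{key}) and the norm bounds. It therefore applies with $\nu=1$ and with $a_{max}$ in place of $u_{max}+d_{max}$.
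\end{proof}

\subsection{Consensus Tracking and Average Tracking Control}
\begin{theorem}\label{main}
Under Assumption \ref{root} and (\ref{gain1}), use either version of (\ref{obs}) and the control
\[
u_i=U(t,\alpha_i,\beta_i),\qquad\rho\ge u_{max}+d_{max}+1 .
\]
Then consensus tracking holds in the sense of Definition \ref{def}, with deadline $T=T_c+t_{a1}+t_{a2}$. If the initial errors are at most $R$, every $y_i$ satisfies (\ref{bound}) for small $\delta$.
\end{theorem}
\begin{proof}
We have $\ddot y_i=U(t,y_i+\tilde\alpha_i,\dot y_i+\tilde\beta_i)+d_i-u_0$. Theorem \ref{leader} supplies the hypotheses of Theorem \ref{smc}, with $CR$ in place of $R$.
\end{proof}

\begin{theorem}\label{main2}
Under Assumption \ref{conn}, (\ref{init}) and (\ref{gain2}), use the observer (\ref{avg}) and the control
\[
u_i=U(t,x_i-\alpha_i,v_i-\beta_i),\quad\rho\ge a_{max}+d_{max}+1 .
\]
Then the conclusions of Theorem \ref{main} hold for average tracking.
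\end{theorem}
\begin{proof}
Now $\ddot y_i=U(t,y_i-\tilde\alpha_i,\dot y_i-\tilde\beta_i)+d_i-\bar a$. Apply Theorems \ref{average} and \ref{smc}.
\end{proof}

\begin{remark}\label{compare}
Theorem \ref{main} contains Theorem 5 of \cite{Chen}. For undirected graphs, the condition on $c_2$ is the same and the other conditions are weaker. For directed graphs, \cite{Chen} requires
\begin{equation}\label{old}
c_2\ge\frac{p_{max}}{\lambda_1(Q)}(\bar d+u_{max}),\qquad\bar d=\big|\max_i(Hd)_i\big|,
\end{equation}
where $p=H^{-T}\one$, $p_{max}=\max_ip_i$, $P={\rm diag}(p)$ and $Q=\frac12(PH+H^TP)$. Since $c_2$ is fixed in advance and only $d_{max}$ is known, we take $\bar d$ to be the supremum over admissible disturbances. The choice $d=d_{max}\one$ then shows that $\bar d\ge d_{max}$.

The matrix $H$ has nonpositive off-diagonal entries and $Hw>0$ with $w>0$. It is thus invertible with $H^{-1}\ge0$ \cite[Ch.~6]{BP}, so $p>0$. The matrix $Q$ has nonpositive off-diagonal entries and row sums $\frac12(1+p_ia_{i0})$. Gershgorin's theorem and the Rayleigh quotient give
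\[
\tfrac12\le\lambda_1(Q)\le\tfrac1n\one^TQ\one=\tfrac1n\textstyle\sum_ip_ia_{i0}\le p_{max}.
\]
Hence (\ref{old}) implies $c_2\ge u_{max}+d_{max}$, which is more than (\ref{gain1}) requires when $\nu=2$.
\end{remark}

\begin{remark}
The weights in Lemma \ref{maxnorm} were chosen for brevity, and they make the threshold on $\delta$ very conservative. Any $w\in(0,1]^n$ with $Hw\ge\lambda w$, $\lambda>0$, works equally well, with $K=1/\min_iw_i$. The exponent $k/2$ in (\ref{bound}) does not depend on this choice. Each window may also have its own $k$ and $\delta\le\frac12$; the estimates then hold with the smallest $k$ and the largest $\delta$.
\end{remark}

\section{Examples}\label{s4}
These examples justify the three qualifications in the introduction. They are not used in the proofs.

\textbf{Example 1.} \emph{The parameter $\delta$ must depend on $R$.} Fix $\delta$ and start the observer with zero errors. They remain zero, by the proof of Theorem \ref{leader}. Then $(y_i,\dot y_i)$ solves a linear time-varying system with a forcing term bounded by $2\rho$. Its value at $T$ is an invertible linear image of its initial value plus a bounded term. No bound at $T$ can therefore hold for all initial states.

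\textbf{Example 2.} \emph{Condition (\ref{old}) is insufficient if $\bar d$ is computed from the actual disturbance alone.} Arrange the followers in a complete binary tree with $25$ levels. Each leaf listens only to the leader, and every other node only to its two children. Take $u_0=0$, $u_{max}=1$ and $d_i=\ell_i\le25$. All entries of $Hd$ are $1$ or $2$, so this disturbance gives $\bar d=2$.

The equation $H^Tp=\one$ gives $p_i=\frac12$ at the top, $p_i=\frac12(1+p_{\rm parent})<1$ at the other inner nodes, and $p_i=1+p_{\rm parent}<2$ at the leaves. By Remark \ref{compare}, $p_{max}/\lambda_1(Q)<4$. Thus $c_2=12.25$ satisfies (\ref{old}). The values $b_1=c_1=1$, $b_2=4$ and $\rho=27$ meet the remaining conditions of \cite{Chen}.

Start the directed observer with zero errors. They remain zero below the top node, since there $|d_i|\le24<2c_2$. At the top node, for $t\ge T$,
\[
\dot{\tilde\beta}=-8\tilde\beta-24.5\sgn\tilde\beta-25,\quad\dot{\tilde\alpha}=\tilde\beta-8\tilde\alpha-8\sgn\tilde\alpha .
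\]
Hence $\tilde\beta\to-\frac1{16}$, $\dot{\tilde\beta}\to0$, and eventually $\tilde\alpha=0$. Then $\sigma=y+\dot y+\tilde\beta$ obeys $\dot\sigma=\dot{\tilde\beta}-\tilde\beta+25-27\sgn\sigma$, so it too vanishes eventually. It follows that $y\to\frac1{16}$ for every $\delta$, and tracking fails.

\textbf{Example 3.} \emph{The threshold in (\ref{gain2}) cannot be lowered on any connected graph.} Let $S$ attain the maximum in (\ref{gamma}), and suppose $c_2<\gamma a_{max}$. Take $a_i^r=a_{max}$ on $S$ and $a_i^r=-a_{max}$ elsewhere. When (\ref{avg}) is summed over $S$, the internal edges cancel. For $t\ge T$ this gives
\[
\frac d{dt}\sum_{i\in S}\tilde\beta_i\ge|\partial S|(\gamma a_{max}-c_2)>0 .
\]
The sum $Y=\sum_{i\in S}\dot y_i$ obeys $\dot Y=-Y+\sum_{i\in S}\tilde\beta_i+O(1)$. Therefore $Y\to\infty$, for every $\delta$ and every initial state.

The condition in \cite{Chen} is $c_2>2a_{max}$. A path with six nodes has $\gamma=3$, so $c_2=2.5a_{max}$ contradicts Theorems 4 and 6 there. That condition suffices exactly on the graphs with $\gamma\le2$, which include all connected graphs with $2\le n\le4$. On those graphs Theorem \ref{main2} contains the original statement, with the initialization (\ref{init}).

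\section{Conclusions}\label{s5}
Practical fixed-time tracking for the protocols of \cite{Chen} follows from one scalar lemma and two short norm estimates. Under the stated graph and gain conditions, and for $\delta$ small in terms of the initial errors, the two observer errors and the sliding variable vanish in turn, each by the halfway time of the next generator. The last generator then leaves a residual of order $\delta^{k/2}$, which decays exponentially. The linear observer gains need only be positive. The essential requirement is that the signum terms dominate the inputs, at each agent for consensus tracking and across each cut for average tracking.

\end{document}
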